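# Eigenvectors of Sample Covariance Matrices: A phase transition at fourth moment five

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V$ be an $n\times m$ matrix with real i.i.d. entries that are centered, have variance one and have moments of all orders, and let $n/m\to y\in(0,1)$. Let $U=(u_{aj})$ be an eigenmatrix of $X=VV^\top/m$. Bouferroum showed that the fourth moment $\mu$ of the entries governs the global fluctuations of the partial sums of the array $u_{aj}^2-1/n$. We determine the bulk and the top of the singular value spectrum of the array itself. The singular values of $W=\sqrt{n/2}\,(u_{aj}^2-1/n)$ follow the quarter-circle law on $[0,2]$, and there is no outlier when $\mu\le5$. When $\mu>5$, exactly one singular value leaves the bulk, and it converges to $\sqrt\theta+1/\sqrt\theta$, where $\theta=(\mu-3)/2$. Its singular vector has squared correlation $1-1/\theta$ with the centered eigenvalues of $X$. Above the threshold, the unordered eigenvectors therefore reveal a fixed proportion of the matrix. We assume no density, symmetry or moment matching.

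**Keywords and phrases.** Sample covariance matrices; Eigenvectors; Haar measure; Orthostochastic matrices; BBP transition; Universality.

## 1. Introduction

The eigenmatrix of a Gaussian sample covariance matrix is Haar distributed. Since the work of Silverstein [19], one asks how much of this survives for other entries. Gaussian limits for a few eigenvector coordinates, in Wigner and covariance models, were obtained by Knowles–Yin [14], Tao–Vu [22], Bourgade–Yau [9] and Bloemendal–Knowles–Yau–Yin [7]. Quantitative versions are due to Benigni–Lopatto [5]. Cipolloni–Erdős–Schröder [12] proved optimal bounds on quadratic forms of Wigner eigenvectors with a deterministic observable.

A different test involves the whole eigenmatrix. Let $V=(v_{ai})$ be an $n\times m$ matrix of real i.i.d. standardized entries with fourth moment $\mu$. Write $X=VV^\top/m=U\operatorname{diag}(\lambda_1,\dots,\lambda_n)U^\top$, with increasing eigenvalues, and set
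$$B^n_{s,t}=\frac1{\sqrt2}\sum_{a\le ns}\ \sum_{j\le nt}\Big(u_{aj}^2-\frac1n\Big).$$
For Haar matrices this process converges to the bivariate Brownian bridge, by Donati-Martin–Rouault [13]. Following the work of Benaych-Georges on Wigner matrices [3], Bouferroum [8] identified its only possible continuous limit for sample covariance matrices. This limit is Gaussian, and it is the bridge exactly when $\mu=3$.

That result leaves two questions. First, $B^n$ tests the array $u_{aj}^2-1/n$ against fixed rectangles. Does the array still resemble white noise when the test vectors may depend on it? Second, $B^n$ uses the order of the eigenvalues. Is the fourth moment visible without this information? Both questions lead to the singular values of
$$W=\sqrt{\frac n2}\,\Big(u_{aj}^2-\frac1n\Big)_{1\le a,j\le n},$$
which depend on neither the order nor the signs of the eigenvectors. For Haar matrices, the doubly stochastic matrix $(|u_{aj}|^2)$ has been studied in connection with quantum graphs. Berkolaiko [6] proved that its spectral gap tends to one in the unitary case. Życzkowski–Kuś–Słomczyński–Sommers [24] observed the scale $n^{-1/2}$ numerically, and Oliveira–Novaes [17] computed low moments consistent with a quarter-circle law.

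We answer both questions for real entries with moments of all orders and $n/m\to y\in(0,1)$. The correction found in [8] turns out to be a rank-one spike, exactly at the scale of the Baik–Ben Arous–Péché (BBP) transition [1, 4, 18]. It leaves the top singular values of $W$ unchanged up to $\mu=5$. Beyond that value it creates an outlier, whose singular vector estimates the eigenvalues of $X$.

The difficulty is that $\|W\|$ depends on all $n^2$ entries of $U$, and is not even continuous in $V$. We enclose $WW^\top$ between two smooth matrices, to which the replacement method of Lindeberg applies, as it does to single eigenvectors in [14, 22]. A positive excess of fourth moment is then exchanged for a few Gaussian rows of slightly larger variance. A negative excess is compensated on rows that are afterwards deleted. In the Gaussian model we use the barrier method of Batson–Spielman–Srivastava [2] and Srivastava–Vershynin [20], with the regularizing shifts of Chafaï–Tikhomirov [10].

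Section 2 states the theorem. Section 3 reduces it to two propositions, which are proved in Sections 4 and 5.

## 2. Main result

Let $u_1,\dots,u_n$ be the columns of $U$. They may be chosen and ordered in any measurable way, with $Xu_j=\lambda_ju_j$. Put
$$\bar\lambda=\frac1n\sum_j\lambda_j,\qquad \phi=\frac{(\lambda_j-\bar\lambda)_{j\le n}}{\big(\sum_j(\lambda_j-\bar\lambda)^2\big)^{1/2}}.$$
Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $W$, and let $z$ be a unit right singular vector for $\sigma_1$.

**Theorem 2.1 (Main result).** *Suppose that $n/m\to y\in(0,1)$ and that the entries of $V$ are real and i.i.d., with a law that may depend on $n$. Suppose that*
$$\mathbb Ev_{11}=0,\qquad \mathbb Ev_{11}^2=1,\qquad \mathbb Ev_{11}^4\to\mu,\qquad \sup_n\mathbb E|v_{11}|^p<\infty\ \text{ for all }p.$$
*Set $\theta=(\mu-3)/2$. Then the following convergences hold in probability.*

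1. *The measure $\frac1n\sum_j\delta_{\sigma_j}$ converges weakly to $\frac1\pi\sqrt{4-x^2}\,\mathbf 1_{[0,2]}(x)\,dx$.*
2. *If $\mu\le5$, then $\sigma_1\to2$ and $\langle z,\phi\rangle^2\to0$.*
3. *If $\mu>5$, then*
$$\sigma_1\to\sqrt\theta+\frac1{\sqrt\theta},\qquad \sigma_2\to2,\qquad \langle z,\phi\rangle^2\to1-\frac1\theta .$$

**Remark 2.2 (Origin of the threshold).** The vector $W\phi$ is proportional to the centered diagonal of $X$, and $|W\phi|^2\to1+\theta$. This is the quantity computed in [8]. It suggests that $W$ behaves like a square matrix of independent rows with covariance $(I+\theta\phi\phi^\top)/n$, whose BBP threshold is $\theta=1$. The theorem confirms this prediction.

**Remark 2.3 (Recovering the matrix).** The matrix $\widehat X=\sum_jz_ju_ju_j^\top$ is computed, up to sign, from the unordered lines $\mathbb Ru_j$. When $\mu>5$, its squared Frobenius correlation with $X-\bar\lambda I$ tends to $(\mu-5)/(\mu-3)$. When $\mu\le5$ this estimator has vanishing correlation. We make no claim about other estimators.

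**Remark 2.4 (All diagonal observables at once).** The maximum of $\sum_j\langle u_j,Du_j\rangle^2$ over traceless diagonal $D$ with $\operatorname{Tr}D^2=n$ equals $2\sigma_1^2$. It therefore tends to $8$ for every $\mu\le5$. This includes Haar matrices and random sign entries.

**Remark 2.5 (Scope).** We do not treat complex entries or $y\ge1$. For $y>1$, the matrix $W$ depends on the choice of a basis of the kernel of $X$.

## 3. Outline of the proof of Theorem 2.1

We use the following notation and standard facts.

- $\varepsilon=10^{-6}$, $\delta=100\varepsilon$, and $\lambda_\pm=(1\pm\sqrt y)^2$.
- Symmetric matrices are ordered as quadratic forms. Matrix errors are measured in the operator norm $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm.
- An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. We write $Y\prec Z$ if $|Y|\le n^\tau Z$ w.o.p. for each $\tau>0$. We say that $Y=o(1)$ w.o.p. if $|Y|\le\tau$ w.o.p. for each $\tau>0$.
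- $L(x)=4$ for $x\le2$, and $L(x)=x^2/(x-1)$ for $x>2$. This function is $C^1$. The image $\nu$ of the quarter-circle law under squaring satisfies $\int(L(x)-\lambda)^{-1}d\nu(\lambda)=1/x$ for $x>2$.
- A $1$-Lipschitz function on $S^{d-1}$ or $SO(d)$ deviates from its mean by more than $x$ with probability at most $2e^{-cdx^2}$ [16]. A Gaussian polynomial of degree at most four deviates by more than $x$ standard deviations with probability at most $Ce^{-c\sqrt x}$.
- (Freedman's inequality [23].) If $Z_i$ are symmetric $d\times d$ martingale differences with $\|Z_i\|\le R$, then
$$\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge x,\ \Big\|\sum\mathbb E_{i-1}Z_i^2\Big\|\le v\Big)\le2d\,e^{-x^2/(2v+2Rx/3)}.$$

Call $V$ *admissible* if its entries are $\sqrt{1+s_a}\,v_{ai}$, where the $s_a$ are deterministic with $|s_a|\le n^{-\delta}$, and the $v_{ai}$ are independent, centered, of variance one, with uniformly bounded moments of each order. All estimates are uniform over such ensembles. Let $\tilde u_j\in\mathbb R^m$ be the right singular vectors of $V$.

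**Lemma 3.1 (Local law, [15, Section 3]).** *Let $V$ be admissible. Then w.o.p. the spectral measure of $X$ converges to the Marchenko–Pastur law of ratio $y$, and all eigenvalues are within $o(1)$ of $[\lambda_-,\lambda_+]$. Uniformly in $a,i,E$,*
$$\sum_{j:\,|\lambda_j-E|\le1/n}(u_{aj}^2+\tilde u_{ij}^2)\prec\frac1n.\tag{3.1}$$

The regularity assumptions of [15] hold because the population covariance is $I+o(1)$ and $y<1$. Estimate (3.1) expresses the boundedness of the diagonal resolvent entries at imaginary part $n^{-1+\tau}$.

In particular $|u_{aj}|\prec n^{-1/2}$, and each interval of length $1/n$ contains $\prec1$ eigenvalues. Also $\sum_j(\lambda_j-\bar\lambda)^2=(1+o(1))ny$ and $\|\phi\|_\infty=O(n^{-1/2})$. Hence w.o.p.
$$\zeta:=\frac1{\sqrt{2y}}(X_{aa}-\bar\lambda)_{a\le n}=(1+o(1))\,W\phi,\tag{3.2}$$
where the factor $1+o(1)$ is a scalar.

### 3.1. From $W$ to smooth matrices

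For $x\in\mathbb R^n$ put $D_x=\operatorname{diag}(x)-(\frac1n\sum_ax_a)I$. For a symmetric array $c=(c_{jk})$ of nonnegative weights, define a symmetric matrix $T[c]$ by
$$\langle x,T[c]x\rangle=\frac n2\sum_{j,k}c_{jk}\langle u_j,D_xu_k\rangle^2 .$$
Then $T[I]=WW^\top$. We choose weights that make $T[c]$ smooth in $V$. Set
$$\eta=n^{-1-4\varepsilon},\qquad\eta_1=n^{-1-2\varepsilon},\qquad\eta_2=n^{-1-\varepsilon},\qquad\mathcal I=[\lambda_-/2,\,2\lambda_+],$$
$$p_\gamma(x)=\frac\gamma{x^2+\gamma^2},\qquad \ell(x)=\int_\eta^1p_\gamma(x)\frac{d\gamma}\gamma,\qquad \mathcal N(E)=\eta_1\operatorname{Tr}p_{\eta_1}(X-E).$$
On bounded sets, $\ell(x)\asymp(|x|+\eta)^{-1}$. Fix a smooth $\omega:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,5/4]$ and to $0$ on $[3/2,\infty)$. Define
$$\langle x,T^+x\rangle=\frac{n\eta}\pi\int_{\mathcal I}\operatorname{Tr}\big[(p_\eta(X-E)D_x)^2\big]dE,\qquad \langle x,Kx\rangle=n\eta\int_{\mathcal I}\operatorname{Tr}\big[(\ell(X-E)D_x)^2\big]dE .$$
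Define $T^-$ like $T^+$, with the extra factor $\omega(\mathcal N(E))$ in the integral. These matrices have the form $T^\pm=T[c^\pm]$ and $K=T[c^0]$. For bounded spectrum, integration in $E$ gives
$$c^-_{jk}\le c^+_{jk}\le\frac{4\eta^2}{(\lambda_j-\lambda_k)^2+4\eta^2},\qquad c^0_{jk}\le\frac{C\eta\log n}{|\lambda_j-\lambda_k|+\eta}.\tag{3.3}$$

**Lemma 3.2 (Enclosure).** *If the spectrum of $X$ lies in $[2\lambda_-/3,3\lambda_+/2]$, then for every choice of eigenbasis,*
$$T^--Cn^{-2\varepsilon}K\le WW^\top\le(1+C\eta)T^+,\qquad \zeta\zeta^\top\le CK.$$

**Proof.** Since $\frac{2\eta}\pi\int_{\mathbb R}p_\eta^2=1$, we have $c^+_{jj}\ge1-C\eta$. This gives the upper bound.

If $\omega(\mathcal N(E))\neq0$, at most one eigenvalue is within $\eta_1/2$ of $E$. For every other eigenvalue, $p_\eta(\lambda_j-E)\le Cn^{-2\varepsilon}\ell(\lambda_j-E)$. As $p_\eta\le C\ell$ always, $c^-_{jk}\le Cn^{-2\varepsilon}c^0_{jk}$ for $j\ne k$. Together with $c^-_{jj}\le1$, this gives the lower bound.

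Finally, $\sqrt{2y}\,\langle x,\zeta\rangle=\sum_j\lambda_j\langle u_j,D_xu_j\rangle$. By Cauchy–Schwarz, $\zeta\zeta^\top\le CWW^\top\le CK$. ∎

### 3.2. The two main propositions

**Proposition 3.3 (Gaussian reference model).** *Let $s=n^{-2\delta}$ and $\theta\ge0$. Let $V$ have independent centered Gaussian entries, of variance $1+s$ in $N$ rows and $1-s_0$ in the others. Suppose $Ns^2\to2y\theta$ and $0\le s_0=O(1/(ns))$. Then $\|K\|\prec1$. Moreover, w.o.p. the spectral measures of $T^\pm$ converge to $\nu$ and, for each fixed $t>-1$,*
$$\lambda_{\max}(T^\pm+t\zeta\zeta^\top)=L\big((1+t)(1+\theta)\big)+o(1).\tag{3.4}$$

The standard Gaussian matrix is the case $N=s_0=0$.

**Proposition 3.4 (General entries).** *Assume the hypotheses of Theorem 2.1, and let $\kappa_n=\mathbb Ev_{11}^4-3$ be either always nonnegative or always negative. Then $\mathbb P(\|K\|\le n^\varepsilon)\to1$, and the spectral measures of $T^\pm$ converge to $\nu$ in probability. Moreover:*

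- *if $\kappa_n\ge0$, then (3.4) holds in probability for each $t>-1$;*
- *if $\kappa_n<0$, then $\lambda_{\max}(T^++\zeta\zeta^\top)\le4+o(1)$ in probability.*

**Proof of Theorem 2.1.** By passing to subsequences, we may assume that Proposition 3.4 applies. Lemma 3.2 and monotonicity of eigenvalues transfer its conclusions from $T^\pm$ to $WW^\top$. This proves (1), and shows that $\sigma_1,\sigma_2\ge2-o(1)$.

Testing against the left singular vector $Wz/\sigma_1$ and using (3.2), we get
$$\lambda_{\max}(WW^\top+t\zeta\zeta^\top)\ge\sigma_1^2\big(1+t(1+o(1))\langle z,\phi\rangle^2\big).\tag{3.5}$$
If $\kappa_n<0$, the choice $t=1$ proves (2).

If $\kappa_n\ge0$, then (3.4) at $t=0$ gives $\sigma_1^2\to L(1+\theta)$. At $1+t=1/(1+\theta)$, it gives $\sigma_2^2\le4+o(1)$ by interlacing. Letting $t\to0$ from both sides in (3.5) shows that
$$\langle z,\phi\rangle^2\to\frac{(1+\theta)L'(1+\theta)}{L(1+\theta)}.$$
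This limit is $0$ for $\theta\le1$ and $1-1/\theta$ for $\theta>1$. ∎

## 4. Proof of Proposition 3.3

We place the $N=O(n^{4\delta})$ special rows first, order the eigenvalues increasingly, and give the columns of $U$ independent uniform signs. Relative to the Gaussian matrix of common variance $1-s_0$, the law of $V$ has density proportional to $\exp(\frac{ns'}2\sum_{a\le N}X_{aa})$, where $s'=(1+o(1))s/y$. Given the eigenvalues, the density of $U$ with respect to Haar measure is therefore proportional to
$$\exp\Big(\frac{ns'}2\sum_{a\le N}\sum_j\lambda_ju_{aj}^2\Big).\tag{4.1}$$

### 4.1. Close eigenvalues

Let $\mathcal E=\{(j,k):j\ne k,\ |\lambda_j-\lambda_k|\le\eta_2\}$, and let $\mathcal B$ be the set of indices occurring in $\mathcal E$.

**Lemma 4.1 (Few close pairs).** *W.o.p., $|\mathcal E|\le Cn/\log n$.*

**Proof.** The likelihood ratio above has second moment at most $e^{CNms^2}\le e^{C'n}$. By Cauchy–Schwarz, it suffices to obtain failure probability $e^{-C''n}$, with $C''$ as large as we wish, in the standard Gaussian case.

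In that case the ordered eigenvalues have density proportional to $e^{-\Phi}$, where
$$\Phi(\lambda)=\frac m2\sum_j\lambda_j-\frac{m-n-1}2\sum_j\log\lambda_j-\sum_{j<k}\log(\lambda_k-\lambda_j).$$
This function is convex. At its minimizer $\lambda^*$, the numbers $m\lambda_j^*$ are the zeros of the Laguerre polynomial $L_n^{(\alpha)}$ with $\alpha=m-n-2$. The function $f=e^{-x/2}x^{(\alpha+1)/2}L_n^{(\alpha)}(x)$ solves [21, (5.1.2)]
$$f''+\Big(\frac{2n+\alpha+1}{2x}+\frac{1-\alpha^2}{4x^2}-\frac14\Big)f=0.$$
The coefficient is bounded above, uniformly in $n$ and $x$, because $y<1$. Sturm comparison gives $\lambda^*_{j+1}-\lambda^*_j\ge c/n$.

Put $\varrho_{jk}=(\lambda_k-\lambda_j)/(\lambda^*_k-\lambda^*_j)$. Since $\nabla\Phi(\lambda^*)=0$,
$$\Phi(\lambda)-\Phi(\lambda^*)\ge\sum_{j<k}(\varrho_{jk}-1-\log\varrho_{jk})\ge\tfrac12|\mathcal E|(\varepsilon\log n-C).$$
Convexity and the substitution $\lambda\mapsto(\lambda+\lambda^*)/2$ give $\mathbb Ee^{(\Phi(\lambda)-\Phi(\lambda^*))/2}\le2^n$. Markov's inequality concludes the proof. ∎

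From now on we condition on eigenvalues satisfying Lemmas 3.1 and 4.1. The weights $c$ below depend only on the eigenvalues.

### 4.2. The special rows

Let $T_N[c]$ be the upper left $N\times N$ block of $T[c]$, and let $\mathbf e=N^{-1/2}(1,\dots,1)$. If $N=0$, this subsection is not needed.

**Lemma 4.2 (The spike).** *If the row sums of $c$ are $\prec1$, then $\|T_N[c]\|\prec1$. W.o.p.,*
$$T_N[I]=I+\theta\,\mathbf e\mathbf e^\top+o(1),\qquad ((W\phi)_a)_{a\le N}=\sqrt\theta\,\mathbf e+o(1),$$
*and $T_N[c]=o(1)$ when $c$ is the indicator of $\mathcal E\cup\{(j,j):j\in\mathcal B\}$.*

**Proof.** Put $d_j=(\beta-s'(\lambda_j-\bar\lambda))^{-1}$, with $\beta=1+O(s^2)$ chosen so that $\sum_jd_j=n$. Then
$$d_j-1=s'(\lambda_j-\bar\lambda)+O(s^2).$$
Let $g$ be an $N\times n$ matrix with independent entries $g_{aj}$ of law $\mathcal N(0,d_j/n)$. Set $S=gg^\top$, $Q=S^{-1/2}g$ and $A=Q\operatorname{diag}(1/d_j)Q^\top$.

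Integration in polar coordinates shows that $Q$ has density proportional to $(\det A)^{-n/2}$ with respect to the uniform law on frames [11]. By (4.1), the first $N$ rows of $U$ have density proportional to $e^{-n\operatorname{Tr}A/2}$. The ratio of the second law to the first is thus
$$Z^{-1}\exp\big(-\tfrac n2\operatorname{Tr}(A-I-\log A)\big)\le Z^{-1}.$$
Both $S$ and $g\operatorname{diag}(1/d_j)g^\top$ have mean $I$ and entries of variance $O(1/n)$. Hence $\|A-I\|_F^2\le CN^2/n$ with probability at least $1/2$, and $Z\ge\frac12e^{-CN^2}$. It therefore suffices to prove the claims for $Q$, with failure probability at most $e^{-n^{1/100}}$.

We have
$$T[c]_{aa'}=\frac n2\sum_{j,k}c_{jk}\Big(u_{aj}u_{ak}-\frac{\delta_{jk}}n\Big)\Big(u_{a'j}u_{a'k}-\frac{\delta_{jk}}n\Big).$$
With $g$ in place of $U$, this is a Gaussian polynomial with mean
$$\frac1{2n}\sum_jc_{jj}(d_j-1)^2+\frac{\delta_{aa'}}{2n}\sum_{j,k}c_{jk}(1+\delta_{jk})d_jd_k.\tag{4.2}$$
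Its partial derivatives have $L^2$ norm $\prec n^{-1/2}$, so its variance is $\prec1/n$ by the Poincaré inequality. Likewise, the analogue of $(W\phi)_a$ has variance $O(1/n)$ and mean
$$(2n)^{-1/2}\sum_j(d_j-1)\phi_j=(1+o(1))\,s/\sqrt{2y}.$$

Outside an event of the required probability, these polynomials and the entries of $S$ are within $n^{-1/4}$ of their means, and $\max|g_{aj}|\le n^{-1/2+1/100}$. Then $|Q_{aj}-g_{aj}|\le CNn^{-1/4}\max|g_{aj}|$. Replacing $g$ by $Q$ changes each polynomial by $O(n^{-1/6})$.

All claims now follow from (4.2), since $Nn^{-1/6}\to0$, $Ns^2/(2y)\to\theta$ and $|\mathcal E|+|\mathcal B|=o(n)$. ∎

### 4.3. The other rows

Write $u^a$ for the $a$th row of $U$, viewed as a column vector. Let $\mathbb E_a$ denote expectation given the first $a$ rows. For $a>N$, given the preceding rows, $u^a$ is uniform on the unit sphere in the range of
$$P_a=I-\sum_{a'<a}u^{a'}(u^{a'})^\top,$$
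which has rank $r_a=n-a+1$. For symmetric $D$, its conditional variance is
$$\operatorname{Var}_{a-1}\langle u^a,Du^a\rangle=\frac2{r_a(r_a+2)}\Big(\|P_aDP_a\|_F^2-\frac{(\operatorname{Tr}P_aD)^2}{r_a}\Big).\tag{4.3}$$

Let $w_a$ be the image of $u^a(u^a)^\top-I/n$ under a fixed linear map, and let $S_a=\sum_{a'\le a}w_{a'}$. Then $S_n=0$, and
$$\xi_a:=w_a-\mathbb E_{a-1}w_a=w_a+S_{a-1}/r_a=w_a-\frac1{r_a}\sum_{a'\ge a}w_{a'}.$$
Induction on $h<n$ gives
$$\sum_{a\le h}w_aw_a^\top+\frac{S_hS_h^\top}{n-h}=\sum_{a\le N}w_aw_a^\top+\frac{S_NS_N^\top}{n-N}+\sum_{N<a\le h}\frac{r_a}{r_a-1}\xi_a\xi_a^\top.\tag{4.4}$$
By Cauchy–Schwarz, the left side is at most $\sum_{a\le n}w_aw_a^\top$. Similarly, the second term on the right is at most $N/(n-N)$ times the first.

**Lemma 4.3 (Rough bound).** *If the row sums of $c$ are $\prec1$, then $\|T[c]\|\prec1$.*

**Proof.** The matrix $T[c]$ is the Gram matrix of the vectors
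$$w_a=\sqrt{n/2}\,\big(\sqrt{c_{jk}}\,(u_{aj}u_{ak}-\delta_{jk}/n)\big)_{j,k}.$$
Delocalization gives $|w_a|\prec1$, hence $|\xi_a|\prec1$. For $N<a\le2n/3$, (4.3) gives $\|\mathbb E_{a-1}\xi_a\xi_a^\top\|\prec1/n$. Apply Freedman's inequality to the matrices $\xi_a\xi_a^\top\mathbf 1_{|\xi_a|\le n^\tau}$ minus their conditional means. We get $\|\sum_{N<a\le2n/3}\xi_a\xi_a^\top\|\prec1$.

By (4.4) and Lemma 4.2, $\|\sum_{a\le2n/3}w_aw_a^\top\|\prec1$. The remaining rows obey the same bound, since the rows $a>N$ are exchangeable. ∎

By (3.3) and the eigenvalue counting bound, this proves $\|K\|\prec1$.

Let $\mathcal H^+$ be the space of traceless symmetric matrices supported on the diagonal and on $\mathcal E$. Let $\mathcal H^-$ be the space of traceless diagonal matrices vanishing on $\mathcal B$. Both have dimension $n+o(n)$. For $\mathcal H\in\{\mathcal H^+,\mathcal H^-\}$, let $\Pi_{\mathcal H}$ be the orthogonal projection for the Frobenius product. From now on we take
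$$w_a=\sqrt{n/2}\;\Pi_{\mathcal H}\big(u^a(u^a)^\top\big),\qquad T_{\mathcal H}=(\langle w_a,w_{a'}\rangle)_{a,a'\le n},\qquad h=n-\lceil n/\log n\rceil .$$

The weights $c^+_{jk}$ outside $\mathcal E$ and the diagonal have row sums $\prec(\eta/\eta_2)^2$. By Lemma 4.3, their contribution to $T^+$ is $o(1)$. If $j\notin\mathcal B$ and $|E-\lambda_j|\le\eta_1$, then $\mathcal N(E)\le1+n^{o(1)}(\eta_1/\eta_2)^2\le5/4$, so $c^-_{jj}=1-o(1)$. Thus w.o.p.
$$(1-o(1))\,T_{\mathcal H^-}\le T^-\le T^+\le T_{\mathcal H^+}+o(1).\tag{4.5}$$

**Lemma 4.4 (Isotropy).** *W.o.p., for all $N<a\le h$,*
$$\|n\,\mathbb E_{a-1}\xi_a\xi_a^\top-I_{\mathcal H}\|\le n^{-1/10}.\tag{4.6}$$
*On this event, for every operator $B$ determined by the preceding rows, conditionally on those rows,*
$$\big|\,|B\xi_a|-(1+O(n^{-1/10}))\,n^{-1/2}\|B\|_F\big|\prec n^{-1/2}\|B\|.\tag{4.7}$$

**Proof.** Condition on the first $N$ rows, and write $P=P_a$ and $\rho=r_a/n\ge1/\log n$. Then $P$ is a uniform projection inside the range of $P_{N+1}$. Concentration and delocalization show that the entries of $Q=P-\rho I$ are $\prec n^{-1/2}$. Consider the bilinear form
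$$\beta(D_1,D_2)=\operatorname{Tr}(PD_1PD_2)-\rho^2\operatorname{Tr}(D_1D_2)=\rho\operatorname{Tr}Q(D_1D_2+D_2D_1)+\operatorname{Tr}(QD_1QD_2).$$

Take $D\in\mathcal H$ with $\|D\|_F=1$. Its entrywise $\ell^1$ norm is $O(\sqrt n)$, so $|\operatorname{Tr}PD|=|\operatorname{Tr}QD|\prec1$. Write $D=D'+D''$, where $D'$ keeps the entries of modulus greater than $n^{-1/4}$. The entrywise $\ell^1$ norm of $D'$ is at most $n^{1/4}$, and each row of $D$ has $\prec1$ nonzero entries. Therefore, uniformly in $D$,
$$|\beta(D',D+D'')|\prec n^{-1/4},\qquad\|D''\|\prec n^{-1/4},\qquad|\operatorname{Tr}D''|\le n^{1/4}.$$

Fix such a $D''$. Its compression $\widetilde D$ by $P_{N+1}$ differs from it by at most $2\sqrt N\|D''\|$ in Frobenius norm, and by at most $N\|D''\|$ in trace. The second moments of a uniform projection give
$$\mathbb E_N\|PD''P\|_F^2=\Big(\frac{r_a}{n-N}\Big)^2\|\widetilde D\|_F^2+O\Big(\frac{1+(\operatorname{Tr}\widetilde D)^2}n\Big).$$
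Hence $\mathbb E_N\beta(D'',D'')=O(n^{-1/5})$.

As a function of the rotation defining $P$, the quantity $\|PD''P\|_F^2$ is $C\|D''\|$-Lipschitz. A deviation of $n^{-1/8}$ thus has probability at most $\exp(-n^{5/4-o(1)})$. The possible matrices $D''$ lie in a space of dimension $O(n)$ and have a $1/n$-net of size $e^{O(n\log n)}$. A union bound gives $\beta(D,D)=O(n^{-1/8})$ uniformly. Now (4.3) gives (4.6).

For (4.7), consider the unit vectors with $\|u^a\|_\infty\le n^{-1/2}\log^2n$. Their complement has conditional probability at most $e^{-c\log^3n}$. On this set, $|B\xi_a|$ is a Lipschitz function of $u^a$ with constant $\prec\|B\|$. Extend it to the sphere with the same constant and apply concentration. Since $|\xi_a|\le2\sqrt n$ always, $|B\xi_a|$ is within $n^{-1/2+o(1)}\|B\|$ of its conditional $L^2$ norm, which (4.6) determines. ∎

In the next proof we stop the process if (4.6) fails, and truncate increments at the bounds given by (4.7). This changes probabilities and conditional means by $O(n^{-D})$ for every $D$. Put $A_a=\sum_{N<a'\le a}\xi_{a'}\xi_{a'}^\top$.

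**Lemma 4.5 (Norm and resolvent).** *W.o.p., $\|A_h\|\le4+o(1)$. Let $f$ be continuous, and let $\Pi$ be a projection of rank at most $N+1$ determined by the first $N$ rows. Then w.o.p.*
$$\frac1n\operatorname{Tr}f(A_h)=\int f\,d\nu+o(1),\qquad \Pi f(A_h)\Pi=\Big(\int f\,d\nu\Big)\Pi+o(1).$$

**Proof.** *The norm.* Fix $\tau>0$. We move a barrier $x$, initially equal to $2$, so that it stays above the spectrum of the current matrix $A$. We also ensure that the trace of $G=(x-A)^{-1}$ never increases. Thus $\operatorname{Tr}G\le\frac12\dim\mathcal H$ throughout.

Before each step, if $\|G\|>n^{3/4}$, increase $x$ by $n^{-3/4}$. This restores $\|G\|\le n^{3/4}$ and lowers $\operatorname{Tr}G$ by at least $n^{3/4}/2$. These shifts occur $O(n^{1/4})$ times, so their total is $o(1)$.

Next add $\xi\xi^\top$, where $\xi=\xi_a$, and increase $x$ by
$$\Delta=(2+\tau)|G\xi|^2/\operatorname{Tr}G^2 .$$
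By (4.7), $\langle\xi,G\xi\rangle\le\frac12+o(1)$ and $\Delta\prec1/n$. In particular $\Delta\|G\|=o(1)$. By the Sherman–Morrison formula, the barrier stays above the spectrum, and the trace changes by at most
$$-(1-o(1))\Delta\operatorname{Tr}G^2+(2+o(1))|G\xi|^2\le0.$$
By (4.6), $\mathbb E_{a-1}\Delta\le(2+\tau+o(1))/n$. Azuma's inequality bounds the final barrier by $4+\tau+o(1)$.

*The resolvent.* Fix $x>5$ and set
$$x_a=x+\frac{a-N}{n(1-1/x)},\qquad G_a=(x_a-A_a)^{-1}.$$
Then $G_N=I/x$ and $x_h=L(x)+o(1)$, and all $G_a$ are bounded by the first part. With $G=(x_a-A_{a-1})^{-1}$,
$$G_a-G_{a-1}=\frac{G\xi_a\xi_a^\top G}{1-\langle\xi_a,G\xi_a\rangle}-\frac{G^2}{n(1-1/x)}+O(n^{-2}).\tag{4.8}$$
Let $e_a=\frac1n\operatorname{Tr}G_a-1/x$, so that $e_N=o(1)$. As long as $|e_{a-1}|\le1/10$, (4.7) gives $|e_a-e_{a-1}|\le C(|e_{a-1}|+o(1))/n$. By Gronwall's lemma, $\max_a|e_a|=o(1)$. The denominator in (4.8) is therefore $1-1/x+o(1)$.

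By (4.7) and Azuma's inequality, the martingale
$$\sum_a\Pi G\big(\xi_a\xi_a^\top-\mathbb E_{a-1}\xi_a\xi_a^\top\big)G\Pi$$
has entries $\prec n^{-1/2}$ in an orthonormal basis of the range of $\Pi$. Its norm is thus $o(1)$. With (4.6), this also bounds the sum of the positive matrices $\Pi G\xi_a\xi_a^\top G\Pi$ by $O(1)$, so the error in the denominator is negligible. Summing (4.8) gives $\Pi G_h\Pi=\Pi/x+o(1)$.

This proves both claims for $f(\lambda)=(L(x)-\lambda)^{-1}$, $x>5$. These functions span a dense subspace of $C([0,5])$. ∎

### 4.4. End of the proof

Put $M=\sum_{a\le n}w_aw_a^\top$ and $M_0=\sum_{a\le N}w_aw_a^\top$. By (4.4),
$$\sum_{a\le h}w_aw_a^\top\le A_h+M_0+o(1)\le M+o(1).\tag{4.9}$$
Also, $M-A_h$ is a matrix of rank $o(n)$ plus one of norm $o(1)$. Hence the spectral measures of $M$ and $T_{\mathcal H}$ converge to $\nu$.

Let $\varphi$ be the normalized projection of $\operatorname{diag}(\phi)$ on $\mathcal H$. Since $|\mathcal B|=o(n)$, we have $\varphi=\operatorname{diag}(\phi)+o(1)$. The Gram matrix of $w_1,\dots,w_N,\varphi$ is
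$$\begin{pmatrix}I+\theta\mathbf e\mathbf e^\top&\sqrt\theta\,\mathbf e\\ \sqrt\theta\,\mathbf e^\top&1\end{pmatrix}+o(1).\tag{4.10}$$
Indeed, Lemma 4.2 gives this for the first $N$ rows of $W$, and shows that the coordinates in $\mathcal E$ and $\mathcal B$ contribute $o(1)$. For $\mathcal H^-$, recentering also costs $o(1)$, because a row of $W$ has opposite sums over $\mathcal B$ and its complement.

Let $\Sigma=I+t\varphi\varphi^\top$ and fix $x>2$. The inequality $\|\Sigma^{1/2}(A_h+M_0)\Sigma^{1/2}\|<L(x)$ is equivalent to
$$B:=M_0+\frac{tL(x)}{1+t}\varphi\varphi^\top<L(x)-A_h .$$
With $G=(L(x)-A_h)^{-1}$, this says that $\lambda_{\max}(G^{1/2}BG^{1/2})<1$. Apply Lemma 4.5 with $\Pi$ the projection on the span of $w_1,\dots,w_N,\varphi$. Up to $o(1)$, the nonzero eigenvalues of $G^{1/2}BG^{1/2}$ are those of $B/x$. By (4.10), up to $o(1)$ and eigenvalues equal to $0$ or $1$, the eigenvalues of $B$ are those of
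$$B_0=\begin{pmatrix}1&\sqrt\theta\\ \sqrt\theta&\theta+tL(x)/(1+t)\end{pmatrix},\qquad\text{and}\qquad \det(x-B_0)=x\Big(\frac x{1+t}-1-\theta\Big).$$
So $x-B_0$ is positive definite if $x>(1+t)(1+\theta)$, and has a negative eigenvalue if $x<(1+t)(1+\theta)$. The limiting spectral measure supplies the lower bound $4$. We conclude that w.o.p.
$$\|\Sigma^{1/2}(A_h+M_0)\Sigma^{1/2}\|=L\big((1+t)(1+\theta)\big)+o(1).$$

By (4.9), this is a lower bound for $\|\Sigma^{1/2}M\Sigma^{1/2}\|$. For the upper bound, condition on the special rows and on the unordered set of the others. This fixes $\Sigma^{1/2}M\Sigma^{1/2}$ and a top eigenvector. In expectation, the last $n-h$ rows contribute a fraction $O(1/\log n)$ of the corresponding quadratic form. With conditional probability at least $1/2$, deleting them changes the norm by a factor $1-o(1)$. So (4.9) also gives the upper bound, with at most twice the failure probability.

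Finally, $\Sigma^{1/2}M\Sigma^{1/2}$ has the same nonzero eigenvalues as $T_{\mathcal H}+t\zeta'\zeta'^\top$, where $\zeta'_a=\langle w_a,\varphi\rangle$. Since $\|W\|^2\le\|T_{\mathcal H^+}\|=O(1)$, (3.2) gives $\zeta'=\zeta+o(1)$. Now (4.5) proves Proposition 3.3. ∎

## 5. Proof of Proposition 3.4

### 5.1. Smooth test functions

Put $\Theta_*(A)=(\log n)^{-2}\log\operatorname{Tr}e^{(\log n)^2A}$, so that $0\le\Theta_*(A)-\lambda_{\max}(A)\le1/\log n$. A *statistic* $\Theta$ is one of
$$\Theta_*(T^\pm+t\zeta\zeta^\top),\qquad-\Theta_*(T^\pm+t\zeta\zeta^\top),\qquad \tfrac1n\operatorname{Tr}f(T^\pm)\quad(f\in C_c^\infty).$$
Let $\chi$ and $\chi_0$ be fixed smooth nondecreasing functions that pass from $0$ to $1$ on a compact interval, this interval being $[1/4,1/2]$ for $\chi_0$. A *test function* is
$$F=1-\big(1-\chi(\Theta)\big)\big(1-\chi_0(n^{-\varepsilon}\Theta_*(K))\big).$$
For a set $J$ of at most $n/2$ rows, $A^{(J)}$ denotes $A$ with the rows and columns in $J$ deleted. We define $\Theta_J$ and $F_J$ by making this deletion in $T^\pm$, $\zeta\zeta^\top$ and $K$, and we also call $F_J$ a test function.

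Each $F_J$ is invariant under sign changes of the rows of $V$, and under right multiplication by $O(m)$. It is also invariant under rotations of the rows in $J$, because these commute with $D_x$ when $x$ vanishes on $J$. The function $F=F_\emptyset$ is invariant under row permutations. Write $\partial_{ai}=\partial/\partial V_{ai}$.

**Lemma 5.1 (Derivatives).** *Let $F$ be a test function and let $V$ be admissible. Then w.o.p.*
$$|\partial^\alpha F(V+H)|\le n^{\delta-|\alpha|/2}\qquad(1\le|\alpha|\le9),$$
*simultaneously for all $H$ with at most four nonzero entries, each of modulus at most $n^\varepsilon$.*

**Proof.** Let $R=\ell(X-E)$ with $E\in\mathcal I$. By (3.1),
$$R_{aa}+\frac1m(V^\top RV)_{ii}\prec n^{4\varepsilon}.\tag{5.1}$$
If $X'$ corresponds to $V+H$, it follows that $\|R^{1/2}(X'-X)R^{1/2}\|=o(1)$. For $\eta\le\gamma\le1$, the normal matrix $R(X-E-\mathrm i\gamma)$ has a bounded inverse. Hence $(X'-E-\mathrm i\gamma)^{-1}=R^{1/2}ZR^{1/2}$ with $\|Z\|\le C$. Taking imaginary parts and integrating gives $\ell(X'-E)\le C(\log n)R$. So (5.1) also holds at $V+H$. We now evaluate everything at that point.

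By (5.1), the first and second derivatives of $X$, multiplied by $R^{1/2}$ on both sides, have norms $\prec n^{-1/2+4\varepsilon}$ and $\prec n^{-1+4\varepsilon}$. Higher derivatives vanish. Differentiating the resolvent gives
$$\partial^\alpha p_\gamma(X-E)=R^{1/2}Z_\alpha R^{1/2},\qquad\|Z_\alpha\|\le Cn^{(5\varepsilon-1/2)|\alpha|}.$$
The same holds for $\partial^\alpha R$, with an extra factor $\log n$. As $\eta_1\operatorname{Tr}R\prec n^{2\varepsilon}$, we also get $|\partial^\alpha\mathcal N(E)|\le n^{(8\varepsilon-1/2)|\alpha|}$ for $|\alpha|\ge1$. Moreover,
$$\big|\operatorname{Tr}(R^{1/2}ZR^{1/2}D_xR^{1/2}Z'R^{1/2}D_x)\big|\le\|Z\|\,\|Z'\|\operatorname{Tr}\big[(RD_x)^2\big].$$
The Leibniz rule therefore yields
$$\pm\partial^\alpha A\le Cn^{(8\varepsilon-1/2)|\alpha|}K\qquad\text{for }A\in\{T^+,T^-,K\}.$$
These inequalities pass to principal submatrices.

If $\|K^{(J)}\|\ge n^\varepsilon$, then $F_J$ is locally constant. Otherwise the derivatives of these submatrices have norm $O(n^{(9\varepsilon-1/2)|\alpha|})$. So do those of $(\zeta\zeta^\top)^{(J)}$. Indeed, $\zeta\zeta^\top\le CK$, and $\zeta$ is quadratic in $V$ with $|\partial\zeta|\le n^{-1+2\varepsilon}$ and $|\partial^2\zeta|\le C/n$.

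Finally, the $r$th derivatives of $\Theta_*$ and of $\frac1n\operatorname{Tr}f$ have multilinear norm at most $C_r(\log n)^{2r}$ with respect to the operator norm. This follows from Duhamel's formula, with Hölder's inequality in the first case and Fourier inversion in the second. The chain rule concludes the proof, since $90\varepsilon<\delta$. ∎

The same derivatives are always bounded by $n^C(1+\|V\|)^C$, so exceptional events are negligible in expectations. In Taylor expansions in at most four entries, a remainder involving derivatives of order $r\le9$ thus has expectation $O(n^{\delta-r/2})$. In particular:

**(S)** Changing the laws of $O(n)$ entries, while keeping their first two moments, changes $\mathbb E\partial^\alpha F$ by $O(n^{\delta-5/2})$ when $|\alpha|=4$.

Indeed, each single replacement costs $O(n^{\delta-7/2})$.

### 5.2. Replacing a row

**Lemma 5.2 (The third moment is irrelevant).** *Suppose that two admissible ensembles with the same variances differ only in the law of $V_{ai}$, and let $\Delta$ be the difference of its fourth moments. For any test function,*
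$$\mathbb E'F-\mathbb EF=\frac\Delta{24}\,\mathbb E\partial_{ai}^4F+O(n^{\delta-5/2}).$$

**Proof.** Expand to order four at $V_{ai}=0$. It suffices to show that $f=\partial_{ai}^3F|_{V_{ai}=0}$ has expectation $O(n^{\delta-5/2})$.

The function $f$ changes sign when row $a$ is negated, and also when column $i$ is negated. So $4\mathbb Ef$ is the mixed difference of its expectations under these two reflections. Reflect the entries of the row and of the column one at a time. This writes $4\mathbb Ef$ as a sum of at most $nm$ mixed differences, each involving two entries.

A reflection preserves the first two moments. Taylor's formula in both entries therefore bounds each mixed difference by derivatives of $F$ of order $3+3+3$, that is, by $O(n^{\delta-9/2})$. ∎

**Lemma 5.3 (Row replacement).** *Fix admissible laws for all rows except row $a$. Let $\mathbb E^0$ be the expectation when row $a$ is standard Gaussian, and put $\Gamma_a=\frac1{24}\sum_i\mathbb E^0\partial_{ai}^4F=O(n^{\delta-1})$. Let $\kappa=O(1)$.*

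1. *If row $a$ has admissible i.i.d. entries of variance one and fourth moment $3+\kappa$, then $\mathbb EF=\mathbb E^0F+\kappa\Gamma_a+O(n^{\delta-3/2})$.*
2. *If row $a$ is Gaussian with random covariance $(1+u)I$, where $\mathbb Eu=0$, $\mathbb Eu^2=\kappa/m$ and $|u|\le n^{-2\delta}$, then $\mathbb EF=\mathbb E^0F+\kappa\Gamma_a+O(n^{-1-\delta})$.*

**Proof.** Part (1) follows from Lemma 5.2 and (S).

For (2), let $\Delta_a=\sum_i\partial_{ai}^2$. The heat equation and Lemma 5.1 give
$$\mathbb EF=\mathbb E^0F+\frac\kappa{8m}\mathbb E^0\Delta_a^2F+O(n^\delta\,\mathbb E|u|^3).$$
If columns $i\ne l$ are Gaussian, invariance under their rotations gives $\mathbb E^0\partial_{ai}^4F=3\,\mathbb E^0\partial_{ai}^2\partial_{al}^2F$. By (S), this identity holds in general up to $O(n^{\delta-5/2})$. Summing over $i$ and $l$ gives $\mathbb E^0\Delta_a^2F=8m\Gamma_a+O(n^{\delta-1/2})$. ∎

### 5.3. Case where $\kappa_n\ge0$

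Let $s=n^{-2\delta}$, and define $q$ by $q/(1-q)=\kappa_n/(ms^2)$. Let $u=s$ with probability $q$, and $u=-sq/(1-q)$ otherwise. Then $\mathbb Eu=0$ and $\mathbb Eu^2=\kappa_n/m$.

Replace the rows of $V$, one at a time, by independent Gaussian rows with variance $1+u$. At each step condition on the variances of the other rows. By Lemma 5.3, the total change in $\mathbb EF$ is $O(n^{-\delta})$.

The number $N$ of rows of variance $1+s$ is binomial, and $Ns^2=2y\theta+o(1)$ w.o.p. So Proposition 3.3 applies to the resulting matrix. Let $\Theta_\infty$ be the limit it gives for a statistic $\Theta$, and let $\chi$ pass from $0$ to $1$ on $[\Theta_\infty+\tau,\Theta_\infty+2\tau]$. Then $\mathbb EF\to0$ in the Gaussian model, hence also for $V$. Thus $\|K\|\le n^\varepsilon$ and $\Theta\le\Theta_\infty+2\tau$ with probability tending to one. Since $-\Theta$ is also a statistic, the proposition follows in this case.

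### 5.4. Case where $\kappa_n<0$

Fix $\rho\in(0,1/10)$. For $\kappa\in[-2,2/\rho]$, let $\mathcal L_\kappa$ be the law with fourth moment $3+\kappa$ obtained by mixing two symmetric laws of variance one: the random sign, and the law on $\{0,\pm\sqrt{3+2/\rho}\}$. It depends affinely on $\kappa$. Set
$$\kappa_-=\max(\kappa_n,\,-2+n^{-2\delta}),\qquad\kappa_+=-\frac{1-\rho}\rho\,\kappa_- .$$
For a test function $F_J$, let $\psi_J(\kappa)=\mathbb EF_J$ when the entries in the rows of $J$ have law $\mathcal L_\kappa$ and all others have law $\mathcal L_{\kappa_-}$.

**Lemma 5.4 (Deleted rows).** *If $\rho n/2\le|J|\le2\rho n$, then*
$$\psi_J(\kappa_-)\le n^{4\delta+o(1)}\big(\psi_J(\kappa_+)+n^{5\delta-1/2}\big).$$

**Proof.** Write $\psi=\psi_J$ and $F=F_J$, and assume $1,2\in J$. By Lemma 5.2 and exchangeability,
$$\psi'(\kappa)=\frac{|J|m}{24}\,\mathbb E\partial_{11}^4F+O(n^{\delta-1/2}).$$

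Suppose for a moment that the first two rows and the first two columns are Gaussian. On $2\times2$ matrices $B$, the quartic form $\mathbb E(\sum B_{ai}\partial_{ai})^4F$ is then invariant under $O(2)\times O(2)$. It is therefore a linear combination of $\|B\|_F^4$ and $(\det B)^2$. Comparing coefficients gives
$$\mathbb E\partial_{11}^4F=3\,\mathbb E\partial_{11}^2\partial_{22}^2F+6\,\mathbb E\partial_{11}\partial_{12}\partial_{21}\partial_{22}F .$$
By (S), this holds for the actual ensemble up to $O(n^{\delta-5/2})$.

Put $q_{ai}=v_{ai}^2-1$. Since $\mathcal L_\kappa$ is symmetric, Taylor expansion gives, with the same error,
$$\mathbb E[q_{11}q_{22}F]=\tfrac14(\kappa+2)^2\,\mathbb E\partial_{11}^2\partial_{22}^2F,\qquad \mathbb E[v_{11}v_{12}v_{21}v_{22}F]=\mathbb E\partial_{11}\partial_{12}\partial_{21}\partial_{22}F .$$
Average over the rows in $J$ and over the columns. For $\kappa\ge\kappa_-$ we obtain
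$$\psi'(\kappa)=\frac1{(|J|-1)(m-1)}\,\mathbb E\Big[F\Big(\frac{\Xi_1}{2(\kappa+2)^2}+\frac{\Xi_2}4\Big)\Big]+O(n^{5\delta-1/2}).$$
Here $\Xi_1=\sum q_{ai}q_{a'l}$ and $\Xi_2=\sum v_{ai}v_{al}v_{a'i}v_{a'l}$, both sums being over $a\ne a'$ in $J$ and $i\ne l$.

By inclusion–exclusion,
$$\Xi_1\ge-\sum_{a\in J}\Big(\sum_iq_{ai}\Big)^2-\sum_i\Big(\sum_{a\in J}q_{ai}\Big)^2.$$
Each of these two sums has independent terms, mean $|J|m(\kappa+2)$, and fluctuations $\prec n^{3/2}$. So $\Xi_1\ge-3|J|m(\kappa+2)$ w.o.p.

Let $v_a$ denote row $a$. Then $\Xi_2=2\sum_{a\in J}\langle v_a,Q_av_a\rangle$, where $Q_a$ is $\sum_{a'\in J,\,a'<a}v_{a'}v_{a'}^\top$ with its diagonal removed. W.o.p. $\|Q_a\|\le Cn$, so $\|Q_a\|_F^2\le Cn^3$. Hence $\Xi_2$ is a martingale with increments $\prec n^{3/2}$ and total conditional variance $O(n^4)$. Freedman's inequality gives $|\Xi_2|\le n^2(\log n)^{3/4}$ w.o.p.

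Since $F\ge0$, it follows that
$$\psi'(\kappa)\ge-\Big(\frac2{\kappa+2}+C(\log n)^{3/4}\Big)\psi(\kappa)-Cn^{5\delta-1/2}.$$
Integrate from $\kappa_-$ to $\kappa_+$, using $\kappa_-+2\ge n^{-2\delta}$. ∎

We now finish the proof. Let $\Theta$ be $\Theta_*(T^++\zeta\zeta^\top)$ or $\frac1n\operatorname{Tr}f(T^\pm)$. By Proposition 3.3, its limit $\Theta_\infty$ for standard Gaussian entries is $L(2)=4$ or $\int f\,d\nu$, respectively. Choose $F$ as in Section 5.3, so that its Gaussian expectation is $O(n^{-1})$.

For $|J|\le2\rho n$, interlacing gives $\Theta_J\le\Theta+C\rho$ and $\Theta_*(K^{(J)})\le\Theta_*(K)$, with $C$ independent of $\rho$. If $\widetilde F_J$ is defined with $\chi(\cdot-C\rho)$ in place of $\chi$, then $\widetilde F_J\le F$.

Let $J$ contain each row independently with probability $\rho$. Give the rows in $J$ the law $\mathcal L_{\kappa_+}$ and the others the law $\mathcal L_{\kappa_-}$. Since $\rho\kappa_++(1-\rho)\kappa_-=0$, Lemma 5.3(1) shows that $\mathbb EF$ differs from its Gaussian value by $O(n^{\delta-1/2})$. Hence $\mathbb E\widetilde F_J=O(n^{\delta-1/2})$. Here we ignore the exponentially unlikely event that $|J|\notin[\rho n/2,2\rho n]$.

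By Lemma 5.4, $\mathbb E\widetilde F_J\to0$ when all entries have law $\mathcal L_{\kappa_-}$. As $|\kappa_--\kappa_n|\le n^{-2\delta}$, Lemma 5.3(1) allows us to return to the original entries at a cost $O(n^{-\delta})$. For the original matrix and an independent set $J$, we have therefore shown that
$$\|K^{(J)}\|\le n^\varepsilon/2,\qquad\Theta_J\le\Theta_\infty+2\tau+C\rho$$
with probability tending to one.

It remains to restore the deleted rows. For the trace statistics, this costs $O(\rho)$ by interlacing. If $A\ge0$ is independent of $J$ and has a top unit eigenvector $x$, then
$$\|A^{(J)}\|\ge\|A\|\sum_{a\notin J}x_a^2\ge(1-\sqrt\rho)\|A\|$$
with probability at least $1-\sqrt\rho$. Apply this to $K$ and to $T^++\zeta\zeta^\top$. Letting $n\to\infty$ and then $\rho,\tau\to0$, and using both $f$ and $-f$, completes the proof of Proposition 3.4. ∎
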